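# ON THE MODULUS OF CONTINUITY OF TYPICAL ADMISSIBLE ESTIMATES IN POSITIVE SUPER-RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let separated positive sources on a one-dimensional grid of size $N$ be observed through their $n$ lowest frequencies, with $l_2$-bounded noise. Qiao and Pal showed that, for fixed $n>256$, every non-negative estimate consistent with the data amplifies the noise by $O(N^{2.5})$. We determine how far this can be improved if a fraction $\delta\le 1/2$ of these estimates, measured by volume, may be discarded. For $n\ge7$ and $S=N/n$ above a constant, the worst case over signals and noise has exact order
$$S^{3/2}\min\{S,\ n\log(1/\delta)\}.$$
Thus, for fixed $n$, most admissible estimates attain the minimax exponent $1.5$. When $N\le n^2$, however, we construct data for which half of them have an error of the worst possible order. For Rayleigh-regular signals with clusters of up to $r$ sources and $n\ge 4r+3$, the same law holds with $S^{2r-1/2}$ in place of $S^{3/2}$ and constants depending on $r$.

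***Index Terms*—** Super-resolution, Modulus of Continuity, Positive Constraints, Lower Bounds, Centroid, Analytic Center.

## 1. INTRODUCTION

An imaging system transmits only the low frequencies of a scene, and super-resolution seeks the rest from prior knowledge. Two common priors are that the scene consists of few point sources and that their intensities are positive. The second is convex and easy to enforce, so it is useful to know how much accuracy it provides by itself.

Donoho [2] measured the stability of super-resolution by a Modulus of Continuity (MC), and the effect of positivity was studied in [3]. Building on the dual polynomials of [4], Morgenshtern and Candès [5] considered positive signals with clusters of at most $r$ sources. They proved an $l_1$ noise amplification of $O(S^{2r})$ for a linear program, where $S$ is the super-resolution factor, and a lower bound of order $S^{2r-1}$ for all methods. The exponent $2r-1$ is minimax in related models [6, 7]. Tuned $l_1$ penalties admit sharp support guarantees at low noise under non-degeneracy conditions [8, 9].

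Qiao and Pal [1] asked for a bound that does not depend on the algorithm. They required the true signal to be separated and positive, but the estimate only to be non-negative and consistent with the data. Every such *admissible* estimate has $l_2$ noise amplification $O(N^{2.5})$ for fixed $n$.

A bound of this kind is decided by the worst point of the admissible set. In this paper, we determine the worst-case quantiles of the error over that set, from the median to the maximum, up to constants independent of $N$ and $n$. The noise remains adversarial, and nothing is assumed about the size of the amplitudes. On fine grids, the exponent drops by a full unit outside a small part of the set. A matching example shows how fine the grid must be and how large that part can be.

Our approach has two close precedents. Burg's maximum entropy spectrum is the reciprocal of a trigonometric polynomial [10] (see [11] for entropy methods in super-resolution). Also, the uniform distribution on a polytope can be studied through independent exponential variables attached to its analytic center [12, 13]. We use instead a theorem of Ball [15] to show that the reciprocal of the centroid is an upper envelope of trigonometric polynomials.

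## 2. PROBLEM FORMULATION

As in [1], the measurements are
$$\mathbf y=\mathbf Q\mathbf x^\star+\mathbf w,\qquad \mathbf x^\star\ge\mathbf 0,\qquad \|\mathbf w\|_2<\epsilon. \tag{1}$$
Here $N$ is even, $n=2m+1<N$, and $\mathbf Q$ is the orthogonal projector of $\mathbb R^N$ onto the DFT frequencies $|k|\le m$. Put $S=N/n$ and $L=N/m$, so that $2S<L\le3S$.

Vectors are regarded as $N$-periodic sequences, with norms taken over one period. A vector $\mathbf q=\mathbf Q\mathbf q$ is called *low-pass* and is identified with its trigonometric polynomial $q(t)$, $t\in\mathbb R$. By Cauchy–Schwarz,
$$\sup_t|q^{(d)}(t)|\le(2\pi/L)^dS^{-1/2}\|\mathbf q\|_2. \tag{2}$$

**Definition 1.** *The class $\mathcal R_r^+$ consists of the non-negative vectors whose support is a union of $r$ sets, in each of which distinct indices have wrap-around distance at least $2rL$.*

These are Rayleigh-regular signals in the sense of [5]. The class $\mathcal R_1^+$ is exactly $\Delta_{sep}^+$ of [1], and $\mathcal R_r^+$ contains every $r$-sparse non-negative vector. Throughout, $c$, $C$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $r$.

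The admissible estimates form the set
$$K=\{\mathbf x\ge\mathbf 0:\ \|\mathbf y-\mathbf Q\mathbf x\|_2\le\epsilon\}.$$
It is bounded because $\sum_jx_j=\langle\mathbf 1,\mathbf Q\mathbf x\rangle$, and it has interior points because $\|\mathbf w\|_2<\epsilon$. We study the following question.

**(Q):** *What is the best error bound obeyed by all but a fraction $\delta$ of $K$, whatever the signal and the noise?*

### 2.1. Modulus of Continuity and Its Quantiles

**Definition 2.** *Let $\mathbf X$ be uniformly distributed on $K$. Then $MC_\delta$ is the infimum of the numbers $M$ such that*
$$\mathbb P\big(\|\mathbf X-\mathbf x^\star\|_2>2\epsilon M\big)\le\delta$$
*for all $\mathbf x^\star\in\mathcal R_r^+$, $\epsilon>0$ and $\|\mathbf w\|_2<\epsilon$.*

**Remark 2.1.** For $\delta=0$ this is the modulus used in [1]:
$$MC_0=MC(\mathbf Q,\mathcal R_r^+,\mathbb R^N_+,2)=\sup_{\mathbf x^\star\in\mathcal R_r^+,\ \mathbf x\ge\mathbf 0,\ \mathbf x\ne\mathbf x^\star}\frac{\|\mathbf x-\mathbf x^\star\|_2}{\|\mathbf Q(\mathbf x-\mathbf x^\star)\|_2}.$$
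One inequality holds because $\|\mathbf Q(\mathbf x-\mathbf x^\star)\|_2\le2\epsilon$ on $K$. For the other, take $\mathbf y=\mathbf Q(\mathbf x+\mathbf x^\star)/2$ and let $2\epsilon$ decrease to $\|\mathbf Q(\mathbf x-\mathbf x^\star)\|_2$.

## 3. SHARP BOUNDS ON THE QUANTILE MODULUS AND APPLICATIONS

We use the following classical results. Parts (a)–(d) can be found in [14, Chapters 1–2].

**Theorem 1.** *Let $\mathbf X$ be uniform on a convex body in $\mathbb R^N$, and let $\ell$ be a linear functional.*

*(a) (Prékopa) Marginals of log-concave functions are log-concave. In particular, $t\mapsto\mathbb P(\ell(\mathbf X)\ge t)$ is log-concave.*

*(b) (Grünbaum) $\mathbb P(\ell(\mathbf X)\ge\mathbb E\ell(\mathbf X))\ge1/e$.*

*(c) (Borell) $\mathbb P(\|\mathbf X-\mathbf x\|_2>3t\,\mathbb E\|\mathbf X-\mathbf x\|_2)\le2^{-t/2}$ for all $\mathbf x$ and $t\ge1$.*

*(d) (Ball [15]) If $\Phi\ge0$ is log-concave, integrable and positive near $\mathbf 0$, then $\mathbf v\mapsto1/\int_0^\infty\Phi(t\mathbf v)\,dt$ is convex and positively homogeneous.*

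*(e) (Ingham [16]) If the reals $\lambda_k$ are $\gamma$-separated and $a>1/\gamma$, then $\int_0^a|\sum_k z_ke^{2\pi\mathrm i\lambda_k\xi}|^2d\xi\ge c(a,\gamma)\sum_k|z_k|^2$ for all finite sums, with $c(a,\gamma)>0$.*

If $Y=\ell(\mathbf X)\ge0$, part (a) gives the first inequality below. Together with Markov's inequality, it yields the second:
$$\mathbb P(Y\ge\theta t)\ge\mathbb P(Y\ge t)^\theta\quad(0<\theta\le1),\qquad\mathbb EY^2\lesssim(\mathbb EY)^2. \tag{3}$$

We can now answer (Q).

**Theorem 2.** *Let $r\ge1$, $n\ge4r+3$ and $0\le\delta\le1/2$, with $\log(1/0)=\infty$. Then*
$$MC_\delta\lesssim S^{2r-1/2}\min\{S,\ n\log(1/\delta)\}. \tag{4}$$
*If $S$ exceeds a constant depending only on $r$, the reverse inequality also holds. It is attained for all $\delta$ by a single $r$-sparse signal and a single noise vector.*

### 3.1. Proof of the Upper Bound

Let $T\subset\mathbb Z$ be the periodic support of $\mathbf x^\star$. A *window* is a closed interval $W$ of length between $L$ and $2rL$ that contains at most $r$ points of $T$ and whose endpoints are at distance at least $L/2$ from $T$. Put
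$$P_W(t)=\prod_{\tau\in T\cap W}(t-\tau),\qquad\sigma_W(\mathbf h)=\sum_{j\in\mathbb Z}\frac{|[\mathbf Q\mathbf h]_j|}{(1+\operatorname{dist}(j,W)/L)^2}.$$
The first lemma is a localized form of the product certificate of [5].

**Lemma 1.** *If $\mathbf h\ge0$ off $T$, $W$ is a window, and $f$ is a real polynomial of degree at most $2r$, then*
$$\Big|\sum_{j\in W}f(j)h_j\Big|\lesssim\sigma_W(\mathbf h)\max_W|f|.$$

*Proof.* Normalize $\max_W|f|=1$. Use a coordinate $s$ with unit $L$, centered in $W$. Then $T$ is a union of $2r$-separated sets $T_1,\dots,T_r$.

Fix $s_0\in W$. Apply Theorem 1(e) with $a=3/(4r)$ to $\{s_0\}\cup\{\tau\in T_i:|\tau-s_0|\ge2r\}$. The exponential indexed by $s_0$ has distance at least $c$ from the span of the others in $L^2[0,a]$. Hence some function $B_i$ with spectrum in $[0,a]$ satisfies $|B_i|\le C$, equals $1$ at $s_0$, and vanishes at the other points.

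Multiply $\prod_iB_i$ by $(s-\tau)/(s_0-\tau)$ for each of the at most $2r$ points $\tau\in T\setminus W$ with $|\tau-s_0|<2r$. Multiply also by $\chi(s-s_0)$, where $\chi$ is a fixed Schwartz function with $\chi(0)=1$ and spectrum in $[0,1/4]$. The product $B$ has spectrum in $[0,1]$, vanishes on $T\setminus W$, and satisfies $B(s_0)=1$ and $|B(s)|\lesssim(1+|s|)^{-r-1}$.

By Bernstein's inequality, $|B|^2\ge1/2$ within distance $c$ of $s_0$. Let $\Psi$ be the sum of $|B|^2$ over a net of $O(1)$ points $s_0$. It has spectrum in $[-1,1]$, vanishes on $T\setminus W$, is at least $1/2$ on $W$, and obeys $0\le\Psi\lesssim(1+|s|)^{-2r-2}$.

Let $\Pi(s)=\prod_{\tau\in T\cap W}(s-\tau)$. Let $H$ be the Hermite interpolant of $f/\Psi$ with double nodes $T\cap W$, taking $H=0$ if there are none. The derivatives of $f/\Psi$ up to order $2r$ are bounded by $C$ on $W$. So $|f/\Psi-H|\le C\Pi^2$ on $W$, and Newton's formula gives $|H|\le C\Pi^2$ off $W$.

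Therefore $\phi=\Psi\cdot(H+C\Pi^2)$ satisfies $\phi\ge f1_W$, with equality on $T$, and $|\phi|\lesssim(1+|s|)^{-2}$. In the original coordinate, the periodization of $\phi$ is low-pass. Thus
$$\sum_{j\in W}f(j)h_j\le\sum_{j\in\mathbb Z}\phi(j)h_j=\sum_{j\in\mathbb Z}\phi(j)[\mathbf Q\mathbf h]_j\lesssim\sigma_W(\mathbf h).$$
The same argument applies to $-f$. $\square$

Cut $T$ at all gaps of length at least $2L$. Each resulting cluster has at most $r$ points, since otherwise two points of one $T_i$ would be too close. Extend the hull of each cluster by $L/2$ on both sides, and divide the remaining intervals into pieces of length between $L$ and $2L$. This gives a family $\mathcal W$ of windows tiling one period. By Cauchy–Schwarz,
$$\sum_{W\in\mathcal W}\sigma_W(\mathbf h)^2\lesssim L\|\mathbf Q\mathbf h\|_2^2. \tag{5}$$

Define $\|\mathbf h\|_T^2=\sum_{W\in\mathcal W}\sum_{j\in W}P_W(j)^2h_j^2$, which ignores the entries on $T$. For $\mathbf h\ge0$ off $T$, we claim that
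$$\|\mathbf h\|_2\lesssim\|\mathbf h\|_T+L^{r-1/2}\|\mathbf Q\mathbf h\|_2\lesssim L^{2r+1/2}\|\mathbf Q\mathbf h\|_2. \tag{6}$$
Off $T$ we have $|P_W(j)|\ge1$. For $\tau\in T\cap W$, Lemma 1 with $f=P_W/(t-\tau)$ gives
$$|h_\tau|\le CL^{r-1}\sigma_W(\mathbf h)+\sum_{j\in W\setminus T}\frac{|P_W(j)|h_j}{|j-\tau|}.$$
Cauchy–Schwarz and (5) now give the first inequality. The second follows from (5) and
$$\Big(\sum_{j\in W}P_W(j)^2h_j^2\Big)^{1/2}\le\sum_{j\in W}P_W(j)^2h_j\lesssim L^{2|T\cap W|}\sigma_W(\mathbf h). \tag{7}$$

This proves $MC_\delta\lesssim S^{2r+1/2}$. To gain a power of $S$, we use the following property of the centroid.

**Lemma 2.** *Let $\mathbf b=\mathbb E\mathbf X$ and $\rho=\|\mathbf Q(\mathbf b-\mathbf x^\star)\|_2$. There is a finite family $\mathcal C$ of non-negative low-pass vectors such that*
$$\frac1{b_j}=\max_{\mathbf q\in\mathcal C}q_j\ \text{ for all }j,\qquad\max_{\mathbf q\in\mathcal C}\|\mathbf q\|_2\le\Lambda:=\frac{44N\epsilon}{\rho^2}. \tag{8}$$

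*Proof.* All entries of $\mathbf b$ are positive, so $\mathbf b\ne\mathbf x^\star$, and $\rho>0$ by (6). The function
$$\Phi(\mathbf v)=\operatorname{vol}\{\mathbf x\ge\mathbf 0:\|\mathbf Q(\mathbf x+\mathbf v)-\mathbf y\|_2\le\epsilon\}/\operatorname{vol}K$$
is log-concave by Theorem 1(a), and it grows at most polynomially.

Apply Theorem 1(b) in the direction $\mathbf Q(\mathbf b-\mathbf x^\star)$. At least a fraction $1/e$ of the points $\mathbf x\in K$ satisfy $\|\mathbf Q(\mathbf x-\mathbf x^\star)\|_2\ge\rho$. For these points, $\mathbf x'=(1-\frac1N)\mathbf x+\frac1N\mathbf x^\star$ is non-negative and
$$\|\mathbf Q\mathbf x'-\mathbf y\|_2^2\le\epsilon^2-\tfrac1N\big(1-\tfrac1N\big)\rho^2\le\Big(\epsilon-\frac{\rho^2}{4N\epsilon}\Big)^2.$$
Since $(1-1/N)^N\ge1/4$, we get $\Phi(\mathbf v)\ge1/(4e)$ whenever $\|\mathbf Q\mathbf v\|_2\le\rho^2/(4N\epsilon)$. Hence
$$F(\mathbf v):=\Big(\int_0^\infty\Phi(t\mathbf v)\,dt\Big)^{-1}\le\Lambda\|\mathbf Q\mathbf v\|_2.$$
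Applying Theorem 1(d) to $\Phi(\mathbf v)e^{-\alpha\|\mathbf v\|_2^2}$ and letting $\alpha\downarrow0$ shows that $F$ is sublinear.

For $t\ge0$ we have $\Phi(t\mathbf e_j)=\mathbb P(X_j\ge t)$ and $\Phi(-t\mathbf e_j)\ge1$. So $F(\mathbf e_j)=1/b_j$ and $F(-\mathbf e_j)=0$. For each $j$, Hahn–Banach gives a vector $\mathbf q$ with $\langle\mathbf q,\cdot\rangle\le F$ and $q_j=1/b_j$. It satisfies $0\le q_i\le1/b_i$ for all $i$, is orthogonal to $\ker\mathbf Q$, and has norm at most $\Lambda$. $\square$

To exploit (8), we need two elementary facts.

**Lemma 3.** *Let $q$ be smooth and non-negative on $\mathbb Z$, with $|q^{(2l+2)}|\le\beta$ on $\mathbb R$, where $\beta>0$. Let $k_0<\dots<k_l$ be integers with gaps at least $2$, and put $\omega(t)=\prod_i(t-k_i)$. For every other integer $j$,*
$$\sqrt{q(j)}\le4^{l+1}|\omega(j)|\Big(\sqrt\beta+\sum_i\frac{\sqrt{q(k_i)}}{|\omega'(k_i)|\,|j-k_i|}\Big).$$

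*Proof.* Add $\beta\omega^2$ to the Hermite interpolant of $q$ with double nodes $k_i$. The resulting polynomial $\tilde q$ has degree $2l+2$ and leading coefficient $\beta$. It satisfies $\tilde q\ge q$, with equality at the nodes.

Pair its non-real zeros by conjugation, and pair its real zeros in increasing order, with multiplicity. Since $\tilde q<0$ strictly between the members of a real pair, each such pair lies in an interval $[a,a+1]$ with $a\in\mathbb Z$.

For each monic quadratic factor $\psi$ obtained in this way, choose a point $z$ as follows. For a conjugate pair, take either zero. For a real pair, take the node in $\{a,a+1\}$ if there is one, and the midpoint of the pair otherwise. In every case $|k_i-z|^2\le4\psi(k_i)$ at the nodes, and $0\le\psi(j)\le4|j-z|^2$ at the other integers.

Thus $Z(t)=\sqrt\beta\prod(t-z)$ satisfies $|Z(k_i)|\le2^{l+1}\sqrt{q(k_i)}$ and $\sqrt{q(j)}\le2^{l+1}|Z(j)|$. The partial fraction expansion of $Z/\omega$ gives the claim. $\square$

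**Lemma 4.** *Let $G=\max|p|$ over a finite family of polynomials $p$ of degree at most $2r+2$. There are numbers $\eta_t\in[0,1]$, $t=1,2,\dots$, with $\sum_t\eta_t/t\le C$ and $G(\pm t)\ge(1-\eta_t)G(\mp t)$.*

*Proof.* We may assume $G\not\equiv0$. Let $a_i$ be the largest modulus of an $i$th coefficient in the family, and ignore indices with $a_i=0$. Write $g_t=\max_ia_it^i$ and $\sum_ia_it^i=(1+\theta_t)g_t$. Then $(1-\theta_t)g_t\le G(\pm t)\le(1+\theta_t)g_t$, so we may take $\eta_t=\min\{1,2\theta_t\}$.

If $t_{ik}>0$ solves $a_it^i=a_kt^k$, then $\theta_t\le\sum_{i<k}\min\{t/t_{ik},\,t_{ik}/t\}$. Each of these terms, divided by $t$, has sum at most $3$. $\square$

The next lemma improves (7). We first find a gap between sources on which $\mathbf b$ is small. We then test against a polynomial that is negative only on that gap.

**Lemma 5.** *Let $\mathbf b\in K$ have positive entries and satisfy (8). Let $W\in\mathcal W$ contain $l\ge1$ sources, and put $P=P_W$ and $\sigma=\sigma_W(\mathbf b-\mathbf x^\star)$. Then*
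$$\Big(\sum_{j\in W}P(j)^2b_j^2\Big)^{1/2}\lesssim L^{2l-1}\sigma+\Lambda L^{2l-5/2}\sigma^2.$$

*Proof.* Put $\nu_j=P(j)^2b_j$. Extending $W$ by $L/2$ on both sides gives a window $W'$ with the same sources. By Lemma 1 and (2),
$$\sum_{j\in W'}\nu_j\le M:=CL^{2l}\sigma,\qquad|q^{(2l+2)}|\le\beta:=C\Lambda L^{-2l-5/2}\quad(\mathbf q\in\mathcal C).$$
Set $J=\min\{L,1/(\beta M)\}$ and $V=M/J=\max\{M/L,\beta M^2\}$. It suffices to prove the bound $CV$. Note that $\beta V\le J^{-2}$.

*Step 1: on some component $I$ of $W\setminus T$, all $\nu_j\lesssim V$.* This is trivial if a component contains no integer. Otherwise, let $k_i$ maximize $\nu$ on the $i$th component, $0\le i\le l$, and put $\nu_*=\min_i\nu_{k_i}$. The $k_i$ interlace the sources, so
$$\frac{P(t)}{\omega(t)}=\sum_i\frac{\lambda_i}{t-k_i},\qquad\lambda_i=\frac{P(k_i)}{\omega'(k_i)}>0,\qquad\sum_i\lambda_i=1.$$
Every $\mathbf q\in\mathcal C$ has $q(k_i)\le P(k_i)^2/\nu_*$. Lemma 3 and (8) give, away from the nodes,
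$$b_j^{-1/2}\lesssim|\omega(j)|\Big(\sqrt\beta+\frac{\nu_*^{-1/2}}{\min_i|j-k_i|}\Big). \tag{9}$$

Let $6(l+1)\le D\le L/2$. The equation $P/\omega=1/D$ has one root $t_i$ in each interval $(k_i,k_{i+1})$, where $k_{l+1}=\infty$. Comparing coefficients in $\omega-DP$ gives Boole's identity $\sum_i(t_i-k_i)=D$.

The middle third of the longest interval $(k_i,t_i)$ contains at least $cD$ integers. They lie in $W'$, are at distance at least $cD$ from all nodes, and satisfy $|\omega(j)|\le D|P(j)|$. By (9), each has $1/\nu_j\lesssim\beta D^2+1/\nu_*$. Summing over them,
$$M\ge\frac{c_0D}{\beta D^2+1/\nu_*}$$
for a constant $c_0\in(0,1]$.

Choose $D=c_0J/2$. If $D\ge6(l+1)$, the last inequality gives $1/\nu_*\ge c_0D/(2M)$, so $\nu_*\lesssim V$. If not, then $J\lesssim1$ and $\nu_*\le M\lesssim V$.

*Step 2: a test polynomial of degree less than $2l$.* Let $\tau<\tau'$ be the endpoints of $I$, and put
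$$f(t)=P(t)^2\Big(\frac1{t-\tau'}-\frac1{t-\tau}\Big),$$
omitting a fraction if its endpoint is not a source. Then $f$ vanishes on $T\cap W$, is non-positive on $I$, and is non-negative on $W\setminus I$. Also $|f(j)|\ge|P(j)|$ at integers. So it suffices to bound the $l_2$ norm of $u_j=|f(j)|b_j$, $j\in W$. Lemma 1 gives
$$\sum_{j\in W\setminus I}u_j-\sum_{j\in I}u_j\lesssim L^{2l-1}\sigma\lesssim V. \tag{10}$$

For $j\in I$, let $t=t(j)$ be its distance to a nearest source in $W$. Then $u_j\le2\nu_j/t\lesssim V/t$. Let $I_0$ be the set of $j\in I$ with $t\le J/2$. The sum of $u_j$ over $I\setminus I_0$ is at most $4M/J=4V$.

*Step 3: cancellation across a source.* For $j\in I_0$, let $j^*$ be its reflection in that nearest source. The map $j\mapsto j^*$ is injective from $I_0$ into $W\setminus I$.

Expand each $\mathbf q\in\mathcal C$ about the source to degree $2l+1$, and add $\beta t^{2l+2}$. The resulting polynomial lies between $q$ and $q+2\beta t^{2l+2}$. Lemma 4 for this family gives
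$$\frac{1-\eta_t}{b_{j^*}}\le\frac1{b_j}+2\beta t^{2l+2}\le\frac{1+Ct^2/J^2}{b_j},$$
where we used $t^{2l}b_j\le\nu_j\lesssim V$. Lemma 4 for $f$ alone, centered at the same source, gives $|f(j^*)|\ge(1-\eta'_t)|f(j)|$. Hence $u_{j^*}\ge(1-\eta_t-\eta_t'-Ct^2/J^2)u_j$. At most two sources are involved, and $u_j\lesssim V/t$, so
$$\sum_{j\in I_0}(u_j-u_{j^*})_+\lesssim V. \tag{11}$$

On $W\setminus I$, define $\tilde u_{j^*}=\min\{u_j,u_{j^*}\}$ for $j\in I_0$, and $\tilde u=0$ elsewhere. By (10), (11) and the bound on $I\setminus I_0$, the non-negative sequence $u-\tilde u$ has sum $O(V)$ over $W\setminus I$. Both $\tilde u$ and $u|_I$ have $l_2$ norm $O(V)$, because $u_j\lesssim V/t(j)$ on $I$. Thus $\|u\|_2\lesssim V$. $\square$

Now combine Lemma 5 over all windows, using (7) on those without sources. By (5), $\rho\le2\epsilon$ and $\Lambda\rho^2=44N\epsilon$,
$$\|\mathbf b\|_T\lesssim L^{2r-1/2}\rho+\Lambda L^{2r-3/2}\rho^2\lesssim nL^{2r-1/2}\epsilon. \tag{12}$$
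For the centroid, (3) gives $\mathbb EX_j^2\lesssim b_j^2$, so $\mathbb E\|\mathbf X\|_T^2\lesssim\|\mathbf b\|_T^2$. The first inequality in (6) then yields $\mathbb E\|\mathbf X-\mathbf x^\star\|_2\lesssim nS^{2r-1/2}\epsilon$. Theorem 1(c) completes the proof of (4). $\square$

### 3.2. Proof of the Lower Bound

The noise will have two components. A small one forces spurious mass near the sources. A large one confines that mass to about $1+L/m$ grid points.

Let $\epsilon=1$, take indices in $(-N/2,N/2]$, and measure distances with wrap-around. Put
$$T=\{-r+1,-r+3,\dots,r-1\},\qquad U=\{-r,-r+2,\dots,r\},$$
and set $P(t)=\prod_{\tau\in T}(t-\tau)$ and $A=L^{2r+1/2}$.

*Step 1: the small component.* Minimize $\frac12\|\mathbf Q\mathbf v\|_2^2-\sum_{i\in U}v_i$ over vectors supported on $T\cup U$ and non-negative on $U$. Since $2r+1\le n$, the quadratic form is positive definite on this support. So the minimizer exists, is unique, and is even. Optimality gives $\mathbf Q\mathbf v=0$ on $T$ and $\mathbf Q\mathbf v\ge1$ on $U$.

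Rescale $\mathbf v$ so that $\mathbf p=\mathbf Q\mathbf v$ has unit norm. Between consecutive points of $U$, $p$ has at least two zeros, counted with multiplicity. The interpolation remainder formula and (2) give $|p(t)|\lesssim(|t|+r)^{2r}/A$. As $p$ vanishes on $T$,
$$|p_j|\lesssim P(j)^2/A\quad\text{for all }j. \tag{13}$$

*Step 2: the large component.* We construct an even, non-negative, low-pass unit vector $\mathbf g$ that vanishes on $T\cup U$ and satisfies, for a constant $c_1\in(0,1]$,
$$g^{(2r+2)}(t)\gtrsim L^{-2r-5/2}\quad(|t|\le c_1L),\qquad g_j\gtrsim|p_j|\quad(|j|>c_1L). \tag{14}$$
With $d=\lfloor m/(r+2)\rfloor\ge1$, set
$$\Omega(t)=\prod_{i=0}^r\Big(\sin^2\frac{\pi t}N-\sin^2\frac{\pi i}N\Big),\qquad\Gamma(t)=\Big(\frac{\sin(\pi dt/N)}{d\sin(\pi t/N)}\Big)^{2r+4}.$$
Their degrees sum to at most $m$. The function $\Omega$ vanishes on $T\cup U$, and $\Omega(j)\asymp(|j|/N)^{2r+2}$ for $|j|>r$. Also $\Gamma(t)\lesssim(1+|t|/L)^{-2r-4}$, and $\Gamma(t)\gtrsim1$ for $|t|\le L$.

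Let $a_k=\max_{|t-k|\le L}|p(t)|+L^{-1/2}1_{\{|k|\le L\}}$. Then $\|\mathbf a\|_2^2\lesssim1+\int_0^N(p^2+L^2p'^2)\lesssim1$. Define
$$g(t)=\frac{\Omega(t)}L\sum_ka_k\Big(\frac N{L+|k|}\Big)^{2r+2}\Gamma(t-k).$$
Since $|j|\le(L+|k|)(1+|j-k|/L)$, we have $g_j\lesssim L^{-1}\sum_ka_k(1+|j-k|/L)^{-2}$. Hence $\|\mathbf g\|_2\lesssim1$. Keeping only the terms with $|k-j|\le L$ gives
$$g_j\gtrsim\Big(\frac{|j|}{L+|j|}\Big)^{2r+2}\big(|p_j|+L^{-1/2}1_{\{|j|\le L\}}\big)\qquad(|j|>r).$$

The divided difference on $-r-1,\dots,r+1$ shows that $g^{(2r+2)}(\xi)=2g_{r+1}\gtrsim L^{-2r-5/2}$ for some $|\xi|\le r+1$. By (2), $|g^{(2r+3)}|\lesssim L^{-2r-7/2}$. So (14) holds for a small $c_1$, provided that $c_1L\ge r+1$. This is our assumption on $S$. Normalizing $\mathbf g$ preserves (14).

*Step 3: the data.* For a small constant $\kappa\in(0,1/2]$, take
$$\mathbf w=\kappa\mathbf p-(1-\kappa^2)\mathbf g.$$
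Since $\langle\mathbf p,\mathbf g\rangle=\langle\mathbf v,\mathbf g\rangle=0$, we have $\|\mathbf w\|_2<1$. Write $\mathbf R=\mathbf R(\mathbf h)=\mathbf Q\mathbf h-\mathbf w$, which is low-pass, and
$$K_0=\{\mathbf h:\ \mathbf h\ge0\text{ off }T,\ \|\mathbf R\|_2\le1\}.$$
By (6), $\|\mathbf h\|_2\le CA$ on $K_0$. Let $\mathbf x^\star$ have support $T$ and non-zero entries larger than this bound. Then $K=\mathbf x^\star+K_0$. Let $\mathbf H$ be uniform on $K_0$, and put $\bar{\mathbf h}=\mathbb E\mathbf H$. This vector is even.

On $K_0$ we have $\langle\mathbf g,\mathbf h\rangle\ge0$ and
$$(1-\kappa^2)^2+2(1-\kappa^2)\langle\mathbf g,\mathbf h\rangle+\|\mathbf Q\mathbf h-\kappa\mathbf p\|_2^2=\|\mathbf R\|_2^2\le1.$$
So $\langle\mathbf g,\mathbf h\rangle\le2\kappa^2$ and $\|\mathbf R-(1-\kappa^2)\mathbf g\|_2\le2\kappa$. By (2) and (14), we can fix $\kappa$ so small that, throughout $K_0$,
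$$R^{(2r+2)}(t)\gtrsim L^{-2r-5/2}\quad(|t|\le c_1L),\qquad\sum_{|j|>c_1L}|p_j|h_j\le\kappa/2. \tag{15}$$

Consider a chord of $K_0$ parallel to $\mathbf v$, parametrized by $\langle\mathbf R,\mathbf p\rangle=\langle\mathbf h,\mathbf p\rangle-\kappa$. The constraint $\|\mathbf R\|_2\le1$ is symmetric in this parameter, and positivity bounds it only from below. Its mean on each chord is therefore non-negative, so $\langle\bar{\mathbf h},\mathbf p\rangle\ge\kappa$. With (13) and (15), this gives
$$\sum_{|j|\le c_1L}P(j)^2\bar h_j\gtrsim A. \tag{16}$$

*Step 4: confinement.* For $r<j\le c_1L$, let $\omega_j(t)=(t^2-j^2)\prod_{|i|\le r}(t-i)$. Define $z^{(j)}_i=-\omega_j'(j)/\omega_j'(i)$ at the $2r+3$ zeros of $\omega_j$, and $z^{(j)}_i=0$ elsewhere. Then $z^{(j)}_{\pm j}=-1$, and $\mathbf z^{(j)}$ is positive on $U$.

Pairing with $\mathbf z^{(j)}$ is $-\omega_j'(j)$ times a divided difference of order $2r+2$. Hence, by (15),
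$$\sum_iP(i)^2z_i^{(j)}=0,\qquad\langle\mathbf z^{(j)},\mathbf R\rangle\le-\gamma_j\ \text{ on }K_0,\qquad\gamma_j:=cj^{2r+2}L^{-2r-5/2}. \tag{17}$$
Put $\mu_j(\mathbf h)=\min\{h_j,h_{-j}\}$ and
$$\Theta_j(\mathbf h)=\mathbf h+\tfrac12\mu_j(\mathbf h)\,\mathbf z^{(j)}.$$
Along $\mathbf h+s\mathbf z^{(j)}$, $0\le s\le\mu_j$, positivity off $T$ is preserved. By (17), $\|\mathbf R\|_2^2$ decreases at rate at least $2\gamma_j$ while the path is in $K_0$, so the path cannot leave $K_0$. Thus $\Theta_j$ maps $K_0$ into itself, and $\|\mathbf R(\Theta_j\mathbf h)\|_2^2\le1-\gamma_j\mu_j(\mathbf h)$.

The map $\Theta_j$ is injective, because $\mu_j(\Theta_j\mathbf h)=\mu_j(\mathbf h)/2$. It is linear with determinant $1/2$ on each of two half-spaces, so it halves volumes.

If $\mathbf h\in K_0$ and $\|\mathbf R\|_2\le1-s$, then $(1+s/2)\mathbf h\in K_0$, since $\|\mathbf Q\mathbf h\|_2\le2$. Such points therefore have probability at most $(1+s/2)^{-N}$. It follows that
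$$\mathbb P(\mu_j(\mathbf H)\ge t)\le2(1+\gamma_jt/4)^{-N},\qquad\mathbb E\mu_j(\mathbf H)\lesssim1/(N\gamma_j).$$
By Theorem 1(b) and (3), each of $H_j$ and $H_{-j}$ is at least $\bar h_j/4$ with probability at least $e^{-1/4}>3/4$. So
$$\mathbb E\mu_j(\mathbf H)\ge\bar h_j/8. \tag{18}$$
Together, these bounds give $P(j)^2\bar h_j\lesssim AL/(mj^2)$. Choose $J=\min\{c_1L,\ r+CL/m\}$ with $C$ large. Then (16) implies
$$\sum_{|j|\le J}P(j)^2\bar h_j\gtrsim A. \tag{19}$$

*Step 5: the tail.* Let $Y(\mathbf h)=\sum_{i\in U}P(i)^2h_i$. On $K_0$ we have $0\le Y(\mathbf h)\lesssim\|\mathbf h\|_2\lesssim A$. Let $\Theta$ be the composition of the $\Theta_j$ for $r<j\le J$. By (17),
$$Y(\Theta\mathbf h)=Y(\mathbf h)+\sum_{r<j\le J}P(j)^2\mu_j(\mathbf h).$$
By (18) and (19), $\mathbb EY(\Theta\mathbf H)\gtrsim A$. Since also $Y(\Theta\mathbf H)\lesssim A$, we get $\mathbb P(Y(\Theta\mathbf H)\ge cA)\ge c$.

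The map $\Theta$ multiplies volumes by at least $2^{-J}$. Hence $\mathbb P(Y(\mathbf H)\ge cA)\ge c2^{-J}\ge e^{-CJ}$, and (3) gives
$$\mathbb P\big(Y(\mathbf H)\ge\theta cA\big)\ge e^{-CJ\theta}\qquad(0<\theta\le1). \tag{20}$$
For $\theta=\min\{1,\log(1/\delta)/(2CJ)\}$, this probability exceeds $\delta$. Finally, $\|\mathbf H\|_2\gtrsim Y(\mathbf H)$, $J\lesssim1+L/m$ and $\log(1/\delta)\ge\log2$. Therefore
$$MC_\delta\gtrsim A\min\{1,(m/L)\log(1/\delta)\}\asymp S^{2r-1/2}\min\{S,\ n\log(1/\delta)\}.\qquad\square$$

### 3.3. Comparison with Earlier Bounds

When $S$ is large enough for both halves of Theorem 2 to apply, we obtain the following comparisons.

- **All admissible estimates.** For $r=1$ and $n>256$, Theorem 2 of [1] gives $MC_0=O(nS^{5/2})$. Converting the $l_1$ estimate of [5] gives $O(\sqrt n\,S^{5/2})$. The endpoint $\delta=0$ of our theorem is $S^{5/2}$, so no bound valid on all of $K$ has a smaller exponent of $N$.

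- **Half of them.** For $r=1$,
$$MC_{1/2}\asymp\min\{(N/n)^{5/2},\ N^{3/2}/\sqrt n\}.$$
Discarding half of $K$ gains only a constant when $N\le n^2$, and gains a factor of order $N/n^2$ beyond that point.

- **Intermediate exponents.** Fix $r$, $n$ and $0<\alpha<1$, and let $N\to\infty$. The largest possible fraction of $K$ with error above $N^{2r-1/2+\alpha}\epsilon$ is $\exp(-\Theta(N^\alpha))$, with constants depending on $r$ and $n$.

- **Arbitrary estimators.** The exponent $2r-1/2$ cannot be lowered, by the standard finite-difference example [2, 5]. The difference vector $\mathbf u$ of order $2r-1$ has $r$-sparse positive and negative parts, and $\|\mathbf Q\mathbf u\|_2\lesssim S^{-2r+1/2}$. After scaling, the two parts can produce the same data. Every estimator thus has worst-case error at least $cS^{2r-1/2}\epsilon$ on $\mathcal R_r^+$.

### 3.4. Analysis of Specific Algorithms

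The feasibility program (Algo-F) of [1] may return any point of $K$. Two natural choices are the centroid and the analytic center:
$$\mathbf x^\#_C=\frac1{\operatorname{vol}K}\int_K\mathbf x\,d\mathbf x,\qquad\mathbf x^\#_{AC}=\arg\max_{\mathbf z}\ \sum_j\log z_j+\log\big(\epsilon^2-\|\mathbf y-\mathbf Q\mathbf z\|_2^2\big).$$
Neither uses $r$ or the number of sources, and the second is a convex program in $N$ variables.

**Corollary 1.** *In model (1), let $\mathbf x^\star\in\mathcal R_r^+$ and $n\ge4r+3$. Then*
$$\max\{\|\mathbf x^\#_C-\mathbf x^\star\|_2,\ \|\mathbf x^\#_{AC}-\mathbf x^\star\|_2\}\lesssim S^{2r-1/2}\min\{S,n\}\,\epsilon.$$
*For fixed $n$, both estimates therefore have the minimax exponent of $N$. If $S$ exceeds a constant depending on $r$, the bound for the centroid is sharp in both $N$ and $n$.*

*Proof.* By (6) and (12), the upper bound holds for every positive $\mathbf b\in K$ satisfying (8). Lemma 2 covers the centroid.

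For $\mathbf b=\mathbf x^\#_{AC}$, put $\mathbf R=\mathbf Q\mathbf b-\mathbf y$, $\lambda=2/(\epsilon^2-\|\mathbf R\|_2^2)$ and $\mathbf q=\lambda\mathbf Q\mathbf R$. Optimality gives $q_j=1/b_j$. With $\rho=\|\mathbf Q(\mathbf b-\mathbf x^\star)\|_2$,
$$2N\ge2\langle\mathbf q,\mathbf b-\mathbf x^\star\rangle=\lambda\big(\|\mathbf R\|_2^2+\rho^2-\|\mathbf w\|_2^2\big)\ge\lambda\rho^2-2.$$
So $\|\mathbf q\|_2\le\lambda\epsilon\le(2N+2)\epsilon/\rho^2$, and (8) holds with $\mathcal C=\{\mathbf q\}$.

For sharpness, use the data of Section 3.2. Taking $\theta=1/J$ in (20) gives
$$\|\mathbf x_C^\#-\mathbf x^\star\|_2\gtrsim\mathbb EY(\mathbf H)\gtrsim A/J\gtrsim S^{2r-1/2}\min\{S,n\}.\qquad\square$$

## 4. CONCLUSION

We found the sharp order of the worst-case error quantiles, from the median upward, over the admissible set of one-dimensional positive super-resolution. For separated sources and fixed $n$, the exponent $2.5$ of [1] is caused by an exponentially small part of that set, while typical points and the two natural centers attain $1.5$. For the median and the centroid, our example shows that this gain begins only when $N$ is of order $n^2$. We have not determined the dependence of the constants on $r$, or whether the factor $n$ is necessary for the analytic center.
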